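# Adversarially Robust Learning: A Classification of Sample Complexities and an Infinite Hierarchy of Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions can be the sample complexity of realizable learning under test-time adversarial perturbations. The dimension of Montasser, Hanneke and Srebro (2022) determines this complexity up to a squared logarithm. We show that, for every nontrivial learnable class and perturbation set, it equals
$$\Theta\Big(\frac{g(\log(1/\varepsilon))+\log(1/\delta)}{\varepsilon}\Big)$$
with universal constants. Here $g$ is a *concave* function read off the global one-inclusion graph, and a single generic learner attains the bound. Conversely, every nondecreasing concave $g\ge1$ occurs in the range $\delta\le\varepsilon$. The same holds at constant confidence unless $\varepsilon$ is doubly exponentially small in the dimension. Finally, infinitely many distinct rates survive as $\varepsilon\to0$ at fixed confidence: for each integer $q\ge1$, we construct a problem of constant dimension whose sample complexity has order $\varepsilon^{-1}\log^{1/q}(1/\varepsilon)$.

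## 1 Introduction

We consider binary classification in which an adversary may perturb each test point before the predictor sees it. Without an adversary, the realizable sample complexity of a nontrivial class of VC dimension $d$ is $\Theta((d+\log(1/\delta))/\varepsilon)$ (Hanneke, 2016). Multiclass learning obeys the same formula with the DS dimension (Pabbaraju, 2026). In both cases one number describes the class at every accuracy. This paper concerns the corresponding questions for robust learning:

> *What is the robust sample complexity of a given class and perturbation set, up to universal constants?*
>
> *Which functions of the accuracy can arise in this way?*

**Problem setup.** Fix a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ and a perturbation set $\mathcal U:\mathcal X\to2^{\mathcal X}$. A predictor $f$ *errs* on an example $(x,y)$ if $f(x')\ne y$ for some $x'\in\mathcal U(x)$, and is *correct* on it otherwise. Its *risk* under a distribution $P$ is the probability that it errs. A distribution is *realizable* if some $h\in\mathcal H$ has zero risk. A collection of examples is realizable if some $h\in\mathcal H$ is correct on all of them.

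The sample complexity $\mathcal M_{\varepsilon,\delta}$ is the least number of i.i.d. examples with which some learner achieves risk at most $\varepsilon$, with probability at least $1-\delta$, under every realizable distribution. We adopt the usual measurability conventions, which are vacuous for countable $\mathcal X$. It is convenient to take $\log$ to base 3.

**Related work and gaps.** Montasser, Hanneke and Srebro (2019) proved that VC classes are robustly learnable. Montasser (2026) and Hanneke and Shaeiri (2026) obtained the bound $O((\mathrm{vc}(\mathcal H)+\log(1/\delta))/\varepsilon)$. This is optimal in the worst case over $\mathcal U$. It gives no information on the learnable pairs $(\mathcal H,\mathcal U)$ of infinite VC dimension.

For arbitrary pairs, Montasser, Hanneke and Srebro (2022) introduced the global one-inclusion graph and a dimension $\mathfrak D=\mathfrak D_{\mathcal U}(\mathcal H)$. They proved
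$$\Omega\Big(\frac{\mathfrak D}{\varepsilon}\Big)\le\mathcal M_{\varepsilon,\delta}\le O\Big(\frac{\mathfrak D}{\varepsilon}\log^2\frac{\mathfrak D}{\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\Big).\tag{1}$$
They also gave a learner whose expected risk is minimax optimal up to constant factors in the risk and the sample size. These results do not describe what happens between the two sides of (1). The following examples, made precise in Section 4.1, show that the behavior there varies.

**Example 1.** A hypothesis chooses a set $A$ of positive sites and assigns each pair of sites not contained in $A$ to one of its two members. A training example shows a site, its label, and the pairs assigned to it. At test time the adversary can erase the pairs. The dimension $\mathfrak D$ is constant, and the sample complexity at fixed confidence is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$.

**Example 2.** Assign triples as well as pairs. The dimension is still constant, but the sample complexity is now $\Theta(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$.

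**Our contributions.** In Section 2 we define a scale-sensitive version $\mathfrak D_\varepsilon$ of the dimension. In Section 3 we prove a *growth law*: up to constants, $\mathfrak D_\varepsilon$ is a concave function of $\log(1/\varepsilon)$ (Theorem 3). Together with known conversions between leave-one-out and PAC guarantees, this replaces (1) by
$$\mathcal M_{\varepsilon,\delta}=\Theta\Big(\frac{\mathfrak D_\varepsilon+\log(1/\delta)}{\varepsilon}\Big)$$
for each individual pair $(\mathcal H,\mathcal U)$ (Theorem 4).

In Section 4 we prove a converse to the growth law (Theorem 6). The two results classify the possible sample complexities in each of two ranges: $\delta\le\varepsilon$, and $\varepsilon$ at least doubly exponentially small in the dimension (Corollary 7).

For fixed $\delta$ and $\varepsilon\to0$ we do not obtain a full classification. In Section 5 we show that this regime contains infinitely many rates, with matching upper and lower bounds for each (Theorem 11). All our results concern the realizable setting, and we make no claim of computational efficiency.

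## 2 A scale-sensitive dimension

### 2.1 Background: the global one-inclusion graph

We recall the construction of Montasser et al. (2022), which extends that of Haussler, Littlestone and Warmuth (1994). Two examples *conflict* if their labels differ and their perturbation sets intersect. Some predictor is correct on a whole collection of examples exactly when no two of them conflict. We write $s+a$ and $v-a$ for adding and removing an example.

The vertices of the graph $G_n$ are the realizable multisets of size $n$. Vertices $s+a$ and $s+b$ are joined when $a$ and $b$ conflict, by one edge for each common perturbation. The *adversarial out-degree* of $v$ in an orientation counts the $a\in v$ for which an edge points from $v$ to some $v-a+b$. The dimension $\mathfrak D$ is the largest $n$ such that every orientation of $G_n$ has an adversarial out-degree of at least $n/3$. By compactness, this agrees with the original definition through finite subgraphs.

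For real $n\ge0$, let $\varphi(n)$ be the least $k$ such that every $G_m$ with $m\le n$ has an orientation with all adversarial out-degrees at most $k$. A *rule* maps multisets of examples to predictors. Its *leave-one-out errors* on $v$ are the $a\in v$ on which its output for $v-a$ errs. Orientations and rules correspond as follows.

- Orient each $G_n$ optimally. Given $s$, consider the examples $a$ such that $s+a$ is a vertex and $a$ is not counted in its out-degree. No two of them conflict, so let $\mathbb G(s)$ be correct on all of them. This rule makes at most $\varphi(|v|)$ leave-one-out errors on any realizable $v$.
- Suppose a rule makes at most $k$ leave-one-out errors on every realizable *set* of size at most $n$. Then $\varphi(n)\le k$. Indeed, orient each edge between $s+a$ and $s+b$ by the label predicted at its perturbation from the distinct elements of $s$. Neither $a$ nor $b$ can belong to $s$, so repetitions have no effect.

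### 2.2 Our dimension

For $\varepsilon>0$ and $t\ge1$, define
$$\mathfrak D_\varepsilon=\sup\{k\in\mathbb Z_{\ge0}:\varphi(k/\varepsilon)\ge k\},\qquad \mathfrak d(t)=\mathfrak D_{3^{-t}}.$$
Thus $\mathfrak D_\varepsilon$ is the largest out-degree that is forced while being at least an $\varepsilon$ fraction of the sample size. The function $\mathfrak d$ is nondecreasing, and the definitions give
$$\mathfrak D/3\le\mathfrak d(1)\le\mathfrak D,\qquad \varphi(n)\le\max\{\mathfrak D_\varepsilon,\varepsilon n\},\qquad \varphi(3^t)\le\mathfrak d(t).\tag{2}$$

We call $(\mathcal H,\mathcal U)$ *nontrivial* if $G_2$ has an edge. Otherwise one example suffices for zero risk. By (1), the pair is *learnable* exactly when $\mathfrak D<\infty$.

### 2.3 From learners to orientations and flows

We use two tools, both proved in Appendix A. The first adapts an argument of Montasser et al. (2022) to learners that succeed with constant probability.

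**Lemma 1.** *Suppose a possibly randomized learner with $m\ge1$ examples has risk at most $\varepsilon$ with probability at least $7/8$ under every realizable distribution. Then $\varphi(n)\le8\varepsilon n+1$ for all integers $n\ge2m$. Consequently, $\mathfrak D_{16\varepsilon}\le\max\{2,32\varepsilon m\}$.*

The second is a dual description of $\varphi$, in the spirit of the matching duality of Asilis et al. (2024). A *flow* $(\mu,w)$ consists of a finitely supported distribution $\mu$ on finite realizable sets and weights $w(s,a,b)=w(s,b,a)\ge0$. The weights are indexed by a set $s$ and conflicting examples $a,b\notin s$, and must satisfy
$$\sum_b w(s,a,b)\le\mu(s+a).$$
The *value* $|w|$ is the sum of the weights over all ordered triples.

**Lemma 2.**

1. *If $\varphi(n)\ge K$ for an integer $K\ge1$, there is a flow of value $K$ supported on sets of size at most $n$.*
2. *Every flow satisfies $|w|\le2\varphi(m)\,\mathbb E_{v\sim\mu}\max\{1,|v|/m\}$ for every integer $m\ge1$.*

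## 3 A growth law and tight sample complexity bounds

Call a nondecreasing concave function $g:[0,\infty)\to[1,\infty)$ a *profile*. All implied constants in Sections 3 and 4 are universal.

**Theorem 3 (Growth Law).** *Every nontrivial learnable pair satisfies*
$$\frac{\mathfrak d(t)}{t}=O\Big(\frac{\mathfrak d(t')}{t'}\Big)\qquad\text{for all }1\le t'\le t.$$
*Hence there is a profile $g$ with $\mathfrak d(t)=\Theta(g(t))$ for all $t\ge1$. In particular, $g(1)=\Theta(\mathfrak D)$.*

Our learner applies the aggregation of Aden-Ali et al. (2023) to $\mathbb G$. Montasser (2026) and Hanneke and Shaeiri (2026) apply the same aggregation to other robust rules. See Dughmi, Kalayci and York (2025) for such conversions in general.

> Given examples $a_1,\dots,a_{2n}$, output the pointwise majority vote of the predictors $\mathbb G(a_1,\dots,a_{i-1})$ for $n<i\le2n$.

**Theorem 4 (Tight Quantitative Characterization).** *For every nontrivial learnable pair and all $\varepsilon,\delta\in(0,1/48]$,*
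$$\mathcal M_{\varepsilon,\delta}=\Theta\Big(\frac{\mathfrak D_\varepsilon+\log(1/\delta)}{\varepsilon}\Big).$$
*The learner above attains this bound without knowing $\varepsilon$ or $\delta$.*

Theorem 4 is derived from Theorem 3 in Appendix B. The case $t'=1$ of the growth law already replaces $\log^2(\mathfrak D/\varepsilon)$ in (1) by $\log(1/\varepsilon)$. The classification needs the law at every pair of scales.

The key lemma turns a flow on large sets into a flow on much smaller sets. Its proof reveals the examples in stages and selects a stage at which little is learned. This choice is inspired by pinning arguments such as that of Montanari (2008).

**Lemma 5 (Thinning).** *For all $t\ge1$ and integers $L\ge1$, we have $\mathfrak d(4t/L+6)\ge\mathfrak d(t)/(8L)$.*

**Proof.** Let $K\ge1$ be an integer with $\varphi(3^tK)\ge K$. By Lemma 2, there is a flow $(\mu,w)$ of value $K$ on sets of size at most $3^tK$.

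*Choosing a stage.* To *color* a set $s$, give its elements independent uniform colors in $\{1,\dots,L\}$. Let $s_{\le j}$ be the list of the first $j$ color classes. For a list $p$ of $j$ sets, put
$$\mu_j(p,a)=\sum_{s\not\ni a}\mu(s+a)\Pr[s_{\le j}=p],\qquad w_j(p,a)=\sum_{s,b}w(s,a,b)\Pr[s_{\le j}=p].$$
Let $\lambda_j=w_j/\mu_j\in[0,1]$, with $0/0=0$. Summing $\mu_j$ over the last class gives $\mu_{j-1}$, and each $w_j$ has total mass $K$.

Draw $(s,a,b)$ from $w/K$, color $s$, and set $\Lambda_j=\lambda_j(s_{\le j},a)$. Then
$$\mathbb E\frac1{\Lambda_0}\le\frac{\mathbb E_\mu|v|}{K}\le3^t,\qquad
\mathbb E\frac{\Lambda_{j-1}}{\Lambda_j}\le\frac1K\sum_{p,a}\mu_{j-1}(p,a)\lambda_{j-1}(p,a)=1.$$
Since $\Lambda_L\le1$, Jensen's inequality and telescoping give a $j$ with $\mathbb E\log(\Lambda_j/\Lambda_{j-1})\le t/L$. The negative part of this logarithm is at most $\Lambda_{j-1}/\Lambda_j$. Its positive part therefore has mean at most $t/L+1$.

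Fix this $j$, and put
$$M=3^{4(t/L+1)},\qquad \pi(p,a)=\min\{1,M\lambda_{j-1}(p,a)\}.$$
Call $a$ *covered* if $\lambda_j(s_{\le j},a)\le\pi(s_{\le j-1},a)$. By Markov's inequality, this fails with probability at most $1/4$. By symmetry of $w$, both $a$ and $b$ are covered with probability at least $1/2$.

*The new flow.* To *thin* a colored set, discard everything outside class $j$. Keep each element $e$ of class $j$ independently with probability $\pi(p,e)$, where $p$ lists the first $j-1$ classes. Let $\mu'$ be the law of a colored and thinned sample from $\mu$, and define
$$w'(s',a,b)=\frac KL\Pr[\text{the pair drawn is }(a,b),\text{ both are covered, and }s\text{ thins to }s'].$$
These weights are symmetric, and $|w'|\ge K/(2L)$.

Let $\kappa(s'\mid p,u)$ be the probability of thinning to $s'$ when the first $j-1$ classes are $p$ and class $j$ is $u$. A covered $a$ satisfies $w_j((p,u),a)\le\pi(p,a)\mu_j((p,u),a)$. Hence
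$$\sum_bw'(s',a,b)\le\frac1L\sum_{p,u}\pi(p,a)\,\mu_j((p,u),a)\,\kappa(s'\mid p,u)=\mu'(s'+a).$$
In the last equality, $1/L$ is the probability that $a$ receives color $j$. So $(\mu',w')$ is a flow, and
$$\mathbb E_{\mu'}|v|=\frac1L\sum_{p,a}\mu_{j-1}(p,a)\pi(p,a)\le\frac{MK}{L}.$$

Lemma 2 with $m=\lceil MK/L\rceil$ gives $\varphi(m)\ge k:=\lceil K/(8L)\rceil$. Finally, $m\le9Mk=3^{4t/L+6}k$, so $\mathfrak d(4t/L+6)\ge k$. ∎

**Proof of Theorem 3.** If $12\le t'\le t$, apply Lemma 5 with $L=\lceil8t/t'\rceil$. This gives $\mathfrak d(t)\le72(t/t')\mathfrak d(t')$. By (2), the remaining cases follow once we show that $\mathfrak d(12)=O(\mathfrak D)$.

For this we use a constant number $T$ of rounds of boosting by filtering (Freund, 1995). By exchangeability, $\mathbb G$ has expected risk at most $1/3$ with $\mathfrak D$ examples. In each round, give an example weight $2^{-i}$ if exactly $i$ earlier predictors are correct on it. Run $\mathbb G$ on $\mathfrak D$ fresh examples from the reweighted distribution, obtained by rejection sampling.

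Each round multiplies the expected total weight by at most $2/3$. An example on which the majority vote errs has final weight at least $2^{-T/2}$. So the expected risk is at most $(2\sqrt2/3)^T$, and the expected number of examples drawn is at most $T2^T\mathfrak D$. For a large constant $T$, two applications of Markov's inequality give risk at most $3^{-12}/16$, with probability at least $7/8$, from $O(\mathfrak D)$ examples. Lemma 1 now gives $\mathfrak d(12)=O(\mathfrak D)$.

Finally, let $g(t)=\inf_{t'\ge1}\mathfrak d(t')(1+t/t')$. This is a profile, and $g(t)\le2\mathfrak d(t)$ for $t\ge1$. Every term of the infimum is $\Omega(\mathfrak d(t))$, by monotonicity when $t'\ge t$ and by the inequality just proved when $t'\le t$. ∎

## 4 A converse to the growth law

**Theorem 6 (Realizing Profiles).** *For every profile $g$, there is a nontrivial learnable pair on a countable domain such that, for all $t\ge1$,*
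$$\Omega(g(t))\le\mathfrak d(t)\le O\big(g(t)+\min\{t,\log\sup g\}\big).$$

**Corollary 7 (Classification).** *Let $\varepsilon,\delta\le1/48$. For every nontrivial learnable pair, there is a profile $g$ with*
$$\mathcal M_{\varepsilon,\delta}=\Theta\Big(\frac{g(\log(1/\varepsilon))+\log(1/\delta)}{\varepsilon}\Big).\tag{3}$$
*Conversely, for every profile $g$ and each of the following ranges, some pair with $\mathfrak D=\Theta(g(1))$ satisfies (3) throughout that range:*

1. *all $\delta\le\varepsilon$;*
2. *all $\delta$, and all $\varepsilon$ with $\log(1/\varepsilon)\le3^{g(1)}$.*

**Proof.** The first assertion combines Theorems 3 and 4. In range 1, the extra term in Theorem 6 is at most $\log(1/\varepsilon)\le\log(1/\delta)$. For range 2, apply Theorem 6 to the profile $t\mapsto g(\min\{t,3^{g(1)}\})$. Its supremum is at most $g(1)3^{g(1)}$, so the extra term is $O(g(1))$. ∎

### 4.1 Ownership problems

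Fix a finite set $V$ of *sites*, a downward-closed family $\mathcal K$ of subsets of $V$, and an *arity* $r\in\{2,3,\dots,\infty\}$. A *cell* is a subset of $V$ of size between $2$ and $r$. A *configuration* $\sigma=(A,\xi)$ consists of a set $A\in\mathcal K$ of positive sites and an *owner* $\xi(B)\in B$ for every cell $B\not\subseteq A$. Let $y_c=+1$ for $c\in A$ and $y_c=-1$ otherwise.

The instance space is a forest of stars. The star of site $c$ has center $c$ and a leaf $(c,F)$ for each family $F$ of subsets of $V$. The set $\mathcal U(x)$ is the closed neighborhood of $x$. The class contains one hypothesis $h_\sigma$ per configuration. It gives label $y_c$ to the center $c$ and to the leaf $(c,\xi^{-1}(c))$, and label $-y_c$ to the other leaves of that star.

Thus $h_\sigma$ is correct on exactly one example per site, and this example lists the cells that the site owns. Two such examples conflict exactly when they have the same site and opposite labels. Giving each leaf the label of its center adds no errors on these examples, so we regard predictors as labelings of sites.

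A positive site $c$ can *exit*: it becomes negative and takes ownership of all cells $B$ with $c\in B\subseteq A$. In the reverse operation, $c$ *enters*. We call both operations *moves*. Two configurations differ by a move at $c$ exactly when they have opposite labels at $c$ and the same examples at all other sites. This is because a cell that needs an owner, and is owned by no other site, must belong to $c$.

**Lemma 8.** *Let $N_j$ count the sets of size $j$ in $\mathcal K$, and let $\Pi_k=\prod_{i=2}^{\min\{r,k\}}i^{\binom{k-1}{i-1}}$. If $N_k\ge\Pi_kN_{k-1}>0$, there is a flow of value at least $k$ on sets of size $|V|$. Hence $\varphi(|V|)\ge k/2$.*

**Proof.** A positive set of size $k-1$ admits $\Pi_k$ times as many ownership maps as one of size $k$. Let $\mu$ be uniform on the configurations with $k$ or $k-1$ positive sites, identified with their sets of examples. At least half of these configurations have $k$ positive sites, and each such configuration has $k$ exits.

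Give each move between the two layers, in each direction, the mass of one configuration. A configuration has at most one move at each site, so this is a flow. Its value is at least $k$. Now apply Lemma 2. ∎

For $r=2$, this count reflects the domination property of random tournaments (Erdős, 1963). The next lemma shows that ownership problems are nevertheless easy at constant accuracy. Write $P^+(W)$ and $P^-(W)$ for the masses of positive and negative examples with sites in $W$.

**Lemma 9.** *Given $W\subseteq V$, a learner with $n_1+n_2$ examples from a realizable $P$ can output $W'\subseteq W$ such that*
$$\mathbb E\big[P^-(W')+P^+(W\setminus W')\big]\le\frac1{n_2+1}+\frac{n_2}{n_1+1}P^-(W).$$
*Consequently, every nontrivial ownership problem satisfies*
$$\mathfrak D=O(1),\qquad\mathfrak d(t)=O(t),\qquad\varphi(n)=O(\log(1+n)).\tag{4}$$

**Proof.** Say that $c$ *beats* $c'$ if $c$ owns the pair $\{c,c'\}$. The example at $c$ shows whom $c$ beats. Let $W_1$ be the set of sites in $W$ beaten by no positive site among the first $n_1$ examples. It contains every positive site of $W$. Let $Z$ be the set of negative sites in $W_1$ among the other $n_2$ examples. Output the set $W'$ of sites in $W_1$ beaten by every member of $Z$.

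Among the second sample and a test example, at most one draw is negative, lies in $W_1$, and is beaten by all other such draws. Exchangeability gives $\mathbb EP^-(W')\le1/(n_2+1)$.

A positive test site in $W\setminus W'$ beats some $z\in Z$. Among the first sample and the test example, it is then the only positive draw that beats $z$. For fixed $z$, this has probability at most $1/(n_1+1)$. The second sample has $n_2P^-(W)$ negative draws in $W$ on average, which gives the second term.

Take $W=V$ and suitable constants $n_1,n_2$. Markov's inequality and Lemma 1 give $\mathfrak d(1)=O(1)$. Then (4) follows from (2) and Theorem 3. ∎

We combine problems on disjoint forests in two ways. In a *product*, a hypothesis is chosen freely in each factor. In a *union*, a hypothesis comes from one component, and elsewhere labels centers $+1$ and leaves $-1$. It is then correct on no example outside its component. Each graph $G_n$ of a union is the disjoint union of the graphs of its components. So $\varphi$ and $\mathfrak d$ are the suprema of their values on the components.

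### 4.2 Realizing a profile

The following building blocks approximate a function that grows linearly to height $k$ and then stays constant. They are constructed in Appendix C.

**Lemma 10.** *For all integers $k,t_0\ge1$, there is a nontrivial product of ownership problems with $\mathfrak d(11t_0)\ge k/2$ and, for all $t\ge1$,*
$$\mathfrak d(t)=O\big(k\min\{1,t/t_0\}+\min\{t,\log3k\}\big).$$

**Proof of Theorem 6.** Take the union of these blocks over all integers $t_0\ge1$, with $k=\lceil g(t_0)\rceil$. Concavity and monotonicity give $g(t_0)\min\{1,t/t_0\}\le g(t)$. This proves the upper bound, and hence learnability. Also $\mathfrak d(11\lceil t\rceil)\ge g(t)/2$, so Theorem 3 gives $\mathfrak d(t)=\Omega(g(t))$. ∎

## 5 An infinite hierarchy of rates

For unbounded $g$, the extra term in Theorem 6 is $t$. The results so far would therefore be consistent with a dichotomy at fixed confidence, in which the only asymptotic rates are $\varepsilon^{-1}$ and $\varepsilon^{-1}\log(1/\varepsilon)$. We now show that no finite list of rates suffices.

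**Theorem 11 (Hierarchy).** *For each integer $q\ge1$, there is a pair on a countable domain, with $\mathfrak D$ at most a universal constant, such that for all $\varepsilon,\delta\le1/48$,*
$$\mathcal M_{\varepsilon,\delta}=\Theta_q\Big(\frac{\log^{1/q}(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\Big).$$
*There is also a pair for which $\mathfrak D_\varepsilon$ tends to infinity more slowly than every positive power of $\log(1/\varepsilon)$.*

The pair is the union, over all sizes $|V|\ge2$, of the ownership problems with $\mathcal K=2^V$ and arity $q+1$. Lemma 8 will give the lower bound. The upper bound is harder, because it must also hold when the owners are highly correlated.

Throughout Sections 5.1 and 5.2, fix an integer $r\ge2$, take $\mathcal K=2^V$ and any arity at least $r$, and set
$$\alpha=\frac1{r-1},\qquad\rho=\frac1{3r+3}.$$

### 5.1 Dense graphs of moves do not exist

**Lemma 12.** *For every $\eta\in(0,1)$, there is $C=C(r,\eta)$ such that the following holds for all $m,k\ge1$. Consider any nonempty graph whose vertices are configurations on $m$ sites with $k$ positive sites ("upper") or $k-1$ positive sites ("lower"), and whose edges are moves. Then either some upper vertex has degree less than*
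$$K=\eta k+C(\log3m)^\alpha,$$
*or some lower vertex has degree less than $\Delta=Ckm^{1-\rho}$.*

The idea is that a random walk on a counterexample would change the owners of about $K^r$ cells. Its moves can be recorded in $O(k\log m)$ bits, which lets us guess the initial owners of these cells with few mistakes. By reversibility, the same guesses also predict the final owners.

**Proof.** Suppose the graph has neither kind of vertex, with $C$ large. Then $K\le k$ and $\Delta\le m$, so $Ck\le m^\rho$. Put $T=50k$. For $C\ge50$ we have $T\le m^\rho$, and so
$$T^2/\Delta\le m^{-r/(r+1)}/C.\tag{5}$$

Run the stationary simple random walk on the graph. Count an exit followed by an entry as one *step*, and write $\sigma_i=(A_i,\xi_i)$ for the upper vertex at time $i$. The path from time $-T$ to time $T$ has the same law as its reversal. Given the past, any specified site is the next to exit with probability at most $1/K$, and the next to enter with probability at most $1/\Delta$.

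Let $J$ be the set of sites that enter along this path. Call the path *simple* if $|\bigcup_{|i|\le T}A_i|=k+2T$, that is, if all entrants are distinct and lie outside $A_{-T}$. This fails with probability at most $6T^2/\Delta\le6/C$.

For a simple path, let $\mathcal B$ be the family of $r$-sets $B$ disjoint from $A_{-T}\cup A_T$ with $\xi_{-T}(B)\ne\xi_T(B)$. For other paths, let $\mathcal B$ be empty. Every $B\in\mathcal B$ is wholly positive at some time, so $B\subseteq J$. Its initial owner is its last member to enter, and its final owner is its first member to exit.

*Step 1: many owners change.* Let $u=\lfloor K/100\rfloor$. Call an entry in one of the $u$ steps before time $0$ *good* if the entrant stays positive through time $u$ and exits by time $T$.

The first condition fails with probability at most $2u/K\le1/50$. Among the entrants of $T$ consecutive steps, at most $k$ can stay for $T$ further steps, since they would all be positive together. By stationarity, the second condition fails with probability at most $k/T=1/50$. Define good exits in the $u$ steps after time $0$ by time reversal.

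The expected number of these $2u$ entries and exits that are not good is at most $2u/25$. By Markov's inequality, with probability at least $1/2$ the path is simple and has at least $u/2$ good entries and $u/2$ good exits. On this event, take one good exiting site $c$ and any $r-1$ good entrants. These $r$ sites are distinct, are positive at time $0$, and avoid $A_{-T}\cup A_T$. Among them, $c$ exits first but does not enter last. They therefore form a member of $\mathcal B$, and
$$\mathbb E|\mathcal B|=\Omega_r(K^r).\tag{6}$$

*Step 2: the initial owners can be guessed.* Let $S$ be a uniformly random subset of the sites outside $A_{-T}$, independent of the path given $\sigma_{-T}$. Fix an ordering of all $r$-sets. For an $r$-set $B\subseteq S$, guess the most likely value of $\xi_{-T}(B)$ given $S$ and the initial owners of the earlier $r$-subsets of $S$. Use a fixed convention for ties and null events.

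The guess is a fixed function of $B$, $S$ and those earlier owners, so it can also be applied to other ownership maps $\xi$. Let $\mathrm{err}(B,S,\xi)\in\{0,1\}$ indicate that it then differs from $\xi(B)$. Put
$$N=\sum_{B\in\mathcal B,\ B\subseteq S}\mathrm{err}(B,S,\xi_{-T}).$$

The *record* of the path consists of $A_{-T}$ and the list of exiting and entering sites. It takes at most $m^{5T}$ values, and it determines $\mathcal B$ and the initial owners of its members. Fix a possible record $\tau$. Let $Y_\tau$ be the product, over those $B\subseteq S$ in the family specified by $\tau$, of
$$2^{\mathrm{err}(B,S,\xi_{-T})}\,\mathbf 1[\xi_{-T}(B)\text{ is the owner specified by }\tau].$$
Reveal $S$ and then the owners in order. A value other than the guess has conditional probability at most $1/2$, so each factor has conditional expectation at most $1$. Thus $\mathbb EY_\tau\le1$. Since $2^N\le\sum_\tau Y_\tau$, Jensen's inequality gives
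$$\mathbb EN\le5T\log_2m.\tag{7}$$

*Step 3: the other entrants can be hidden.* For $B\in\mathcal B$, let $S_B$ be the union of $B$ and a uniformly random subset of the sites that are never positive on the path. We claim that
$$\mathbb E\sum_{B\in\mathcal B}\mathrm{err}(B,S_B,\xi_{-T})\le2^r\,\mathbb EN+1.\tag{8}$$

Condition on $\sigma_{-T}$. For each $r$-set $B$ disjoint from $A_{-T}$, condition $S$ to contain $B$, and define
$$Z_B(S)=\mathbb E_{\rm path}\big[\mathbf 1[B\in\mathcal B]\;2^{|J|-r}\;\mathbf 1[S\cap J=B]\big].$$
Then $\mathbb E_SZ_B=\Pr[B\in\mathcal B]$. The left side of (8) is $\sum_B\mathbb E_S[Z_B\cdot\mathrm{err}]$, while $2^r\mathbb EN=\sum_B\mathbb E_S[Z_B]\,\mathbb E_S[\mathrm{err}]$. By Cauchy–Schwarz, they differ by at most $(m^r\sum_B\operatorname{Var}Z_B)^{1/2}$.

Take two independent paths from $\sigma_{-T}$, and let $X=|J\cap J'|$. Expanding the square gives
$$\operatorname{Var}Z_B=\mathbb E\big[\mathbf 1[B\in\mathcal B\cap\mathcal B']\,(2^{X-r}-1)\big].$$
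Given the first path and its own past, each entrant of the second path lies in $J$ with probability at most $2T/\Delta$. Hence $\Pr[X\ge i]\le(4T^2/\Delta)^i$. At most $\binom Xr$ sets lie in $\mathcal B\cap\mathcal B'$, and $\binom Xr2^{X-r}\le3^X$. Using (5),
$$\sum_B\operatorname{Var}Z_B\le\sum_{i>r}(12T^2/\Delta)^i\le2(12/C)^{r+1}m^{-r}\le m^{-r}.$$
This proves (8).

*Step 4: reversing time.* Reversing the path preserves $\mathcal B$ and the law of each $S_B$. So the left side of (8) is unchanged when $\xi_{-T}$ is replaced by $\xi_T$.

Every $r$-subset of $S_B$ other than $B$ contains a site that is never positive, so its owner never changes. The guess for $B$ is therefore the same under $\xi_{-T}$ and $\xi_T$. For $B\in\mathcal B$, it is wrong under at least one of them. By (7) and (8),
$$\mathbb E|\mathcal B|\le2\,(2^r\cdot5T\log_2m+1)=O_r(\eta^{-1}K\log3m).$$
Since $K^{r-1}\ge C^{r-1}\log3m$, this contradicts (6) for large $C$. ∎

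### 5.2 From sparse graphs to a learner

Lemma 12 yields a filter that loses few positive sites and discards most negative ones.

**Lemma 13.** *For every $\eta\in(0,1)$, with $C$ as above, there is a rule with the following property. On every realizable multiset of $m\ge1$ examples, of which $k$ are positive, it makes at most $\eta k+C(\log3m)^\alpha$ leave-one-out errors on positive examples and at most $C(k+1)m^{1-\rho}$ on negative examples.*

**Proof.** For each $I\subseteq V$ and each pair of consecutive layers, start with the graph of all moves between configurations on $I$. Repeatedly delete a vertex given by Lemma 12, and charge its remaining edges to it.

At a site that appears in the training data, predict its label. At a new site $c$, let $I$ consist of $c$ and the training sites, and ignore all cells not contained in $I$. For each label of $c$, at most one configuration on $I$ agrees with the training examples. If only one label is possible, predict it. If both are possible, the two configurations differ by a move, and we predict the label of the uncharged endpoint.

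Each leave-one-out error is then a distinct move charged to the target configuration, restricted to the sites of the multiset. Errors on positive examples are exits, and errors on negative examples are entries. The bounds follow because they are increasing in $k$ and $m$. ∎

**Lemma 14.** *Uniformly in $V$, we have $\varphi(n)=O_r((\log n)^\alpha)$ for $n\ge3$.*

**Proof.** Let $L$ and $\eta$ be constants to be chosen, put $\beta=2(1-\rho)^L$, and let $n$ be a large integer. For a realizable $P$, write $\nu^\pm=nP^\pm$ and $\nu=\nu^++\nu^-$.

The learner has four stages, and every call uses a fresh sample. To *run a rule on $W$* means to draw $n-1$ examples and give the rule those with sites in $W$. By exchangeability, the expected $\nu$-mass of its errors in $W$ equals its expected number of leave-one-out errors on the part of an $n$-sample that lies in $W$. This holds for each label separately. All expectations below are conditional on the earlier calls.

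1. Run $\mathbb G$ on $V$. Let $W^*$ be the set labeled positive, and let $W_0=V\setminus W^*$. Then $\mathbb E[\nu^-(W^*)+\nu^+(W_0)]\le\varphi(n)$.

2. Relabel $W^*$ using Lemma 9 with $n_1=n-1$ and $n_2=\lfloor\eta n\rfloor$. The expected $\nu$-mass of errors in $W^*$ is at most $1/\eta+\eta\nu^-(W^*)$.

3. For $i=1,\dots,L$, run the rule of Lemma 13 on $W_{i-1}$. Let $W_i\subseteq W_{i-1}$ be the set it labels positive, and give $W_{i-1}\setminus W_i$ the final label $-1$. Then
$$\mathbb E\nu^+(W_{i-1}\setminus W_i)\le\eta\nu^+(W_0)+C(\log3n)^\alpha,$$
$$\mathbb E\nu^-(W_i)\le C\big(\nu^+(W_0)+2\big)\big(\nu(W_{i-1})+1\big)^{1-\rho}.$$
The second bound uses Cauchy–Schwarz, Jensen's inequality, and the fact that the $L_2$ norm of a binomial variable is at most its mean plus one.

4. Label $W_L$ by running $\mathbb G$ on it. By Markov's inequality for the number of draws in $W_L$, the expected $\nu$-mass of errors there is at most $\varphi(n^\beta)+\varphi(n)\nu(W_L)/n^\beta$.

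We have bounded $2L+3$ conditional expectations. Put $\theta=8(2L+3)$. With probability at least $7/8$, none of these quantities exceeds $\theta$ times its bound.

On this event, (4) gives $\nu^+(W_0)\le\theta\varphi(n)=O(\log n)$, where the constant may now depend on $r,L,\eta$. Iterating stage 3 gives $\nu(W_L)\le O(\log n)^L\,n^{\beta/2}$. So $\varphi(n)\nu(W_L)\le n^\beta$ for large $n$, and the total $\nu$-mass of errors is at most
$$x=\theta\Big[(L+1)\eta\theta\varphi(n)+\varphi(n^\beta)+\frac1\eta+LC(\log3n)^\alpha+1\Big].$$

The learner uses at most $(L+4)n$ examples. Lemma 1 with $\varepsilon=x/n$ gives $\varphi(n)\le\varphi(2(L+4)n)\le16(L+4)x+1$. Thus, for a universal $C_0\ge1$ and some $C_1=C_1(r,L,\eta)$,
$$\varphi(n)\le C_0L^4\eta\,\varphi(n)+C_0L^2\varphi(n^\beta)+C_1(\log n)^\alpha.$$

Since $\beta$ decays exponentially in $L$, we can choose $L=L(r)$ with $4C_0L^2\beta^\alpha\le1$. Set $\eta=1/(2C_0L^4)$. For all $n\ge n_0(r)$, we obtain
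$$\frac{\varphi(n)}{(\log n)^\alpha}\le\frac12\cdot\frac{\varphi(n^\beta)}{(\log n^\beta)^\alpha}+2C_1.$$
Enlarge $n_0$ so that $n_0^\beta\ge3$. The lemma follows by induction, using $\varphi(n)\le n$ below $n_0$. ∎

**Proof of Theorem 11.** Let $r=q+1$, and take the union described after the theorem. By (4), it has $\mathfrak D=O(1)$.

Lemma 8 applies with $|V|=k(\Pi_k+1)$, because $N_k/N_{k-1}=(|V|-k+1)/k$. Here $\log|V|=O_r(k^{r-1})$, so $\varphi(n)=\Omega_r((\log n)^\alpha)$. By (2), $\mathfrak d(t)=\Omega_r(t^\alpha)$.

Conversely, $j=\mathfrak d(t)$ is $O(t)$ by (4). Lemma 14 then gives $j\le\varphi(3^tj)=O_r(t^\alpha)$. Theorem 4 converts $\mathfrak d(t)=\Theta_r(t^{1/q})$ into the stated sample complexity.

For the last assertion, take arity $\infty$. Lemma 8 shows that $\varphi$ is unbounded, while Lemma 14 applies for every finite $r$. ∎

### 5.3 Conjectures

The exponents in Theorem 11 are reciprocals of integers because they come from counting cells. Corollary 7 allows every exponent in $[0,1]$ over long ranges of $\varepsilon$. We suspect that not all of them persist in the limit, but we have no proof.

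**Conjecture 1.** *No pair satisfies $\mathfrak D_\varepsilon=\Theta(\log^\gamma(1/\varepsilon))$ as $\varepsilon\to0$ with $1/2<\gamma<1$.*

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix a linear order on examples. For a nonempty set $s$ with $|s|\le n-1$, let $P_s$ put mass $1/(n-1)$ on each element except the least, and the remaining mass on the least. On input $s$, our rule outputs the pointwise majority of the learner's random output under $P_s^m$.

Let $v$ be a nonempty realizable set of size at most $n$. Let $Q$ put mass $1/n$ on each element of $v$ except the least, and the remainder on the least. If $a\in v$ is not the least element, then $Q$ conditioned on avoiding $a$ is $P_{v-a}$.

Suppose such an $a$ is a leave-one-out error. Then the learner, run on $Q^m$, errs on $a$ with probability at least $\frac12(1-m/n)\ge\frac14$. So with probability at least $1/8$, it errs on $a$ while having risk at most $\varepsilon$. A predictor of risk at most $\varepsilon$ errs on at most $\varepsilon n$ elements of $v$. Summing over $a$ shows that there are at most $8\varepsilon n$ such errors. The least element adds at most one.

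For the consequence, suppose $k\ge3$ and $\varphi(k/(16\varepsilon))\ge k$. If $k/(16\varepsilon)\ge2m$, the first part gives $k\le k/2+1$, a contradiction. Hence $k<32\varepsilon m$. ∎

**Proof of Lemma 2.** For part 1, take a finite family $\mathcal F$ of realizable sets of size at most $n$. Consider the linear program with a variable $\ell(s,a)\ge0$ for each $s+a\in\mathcal F$ with $a\notin s$:
$$\text{minimize }\max_{v\in\mathcal F}\sum_{a\in v}\ell(v-a,a)\quad\text{subject to }\ell(s,a)+\ell(s,b)\ge1\text{ for conflicting }a,b.$$
Its dual maximizes $|w|/2$ over flows supported on $\mathcal F$.

Suppose the optimum is less than $K/2$ for every $\mathcal F$. Mark $(s,a)$ when $\ell(s,a)\ge1/2$. Every constraint then contains a marked pair, and each $v$ has fewer than $K$ marked pairs $(v-a,a)$. Each of these requirements involves finitely many marks. By compactness, there is such a marking for all realizable sets of size at most $n$.

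For fixed $s$, the unmarked examples do not conflict, so some rule is correct on all of them. This gives $\varphi(n)<K$, a contradiction. Hence some flow has value at least $K$, and we scale its weights down.

For part 2, let $\ell(s,a)$ be the probability that $\mathbb G$ errs on $a$ when given a uniformly random subset of $s$ of size $\min\{|s|,m-1\}$. For conflicting $a,b$ we have $\ell(s,a)+\ell(s,b)\ge1$. Therefore
$$\frac{|w|}2\le\sum_{s,a,b}w(s,a,b)\ell(s,a)\le\mathbb E_{v\sim\mu}\sum_{a\in v}\ell(v-a,a).$$
The inner sum is at most $\varphi(m)$ if $|v|\le m$. Otherwise, averaging over the $m$-subsets of $v$ bounds it by $\varphi(m)|v|/m$. ∎

## Appendix B. Proof of Theorem 4

**Upper bound.** We follow the forward and backward martingale argument of Aden-Ali et al. (2023). For $n<i\le2n$, let $R_i$ be the risk of $\mathbb G(a_1,\dots,a_{i-1})$, and let $X_i$ indicate that this predictor errs on $a_i$.

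The multiset $\{a_1,\dots,a_i\}$ and the sequence $a_{i+1},\dots,a_{2n}$ determine $X_{i+1},\dots,X_{2n}$. Conditional on them, $X_i$ has mean at most $\varphi(2n)/n$. Hence $\mathbb E2^{\sum X_i}\le e^{\varphi(2n)}$.

In the forward direction, $\mathbb E[2^{-X_i}\mid a_1,\dots,a_{i-1}]\le e^{-R_i/2}$. Hence $\mathbb E[2^{-\sum X_i}e^{\sum R_i/2}]\le1$.

By Cauchy–Schwarz, $\mathbb Ee^{\sum R_i/4}\le e^{\varphi(2n)/2}$. So $\sum R_i\le2\varphi(2n)+4\ln(1/\delta)$ with probability at least $1-\delta$. Whenever the majority vote errs, at least half of the predictors err. By (2), its risk is then at most
$$\frac{4\varphi(2n)+8\ln(1/\delta)}n\le\frac\varepsilon2+\frac{4\mathfrak D_{\varepsilon/16}+8\ln(1/\delta)}n.$$
Theorem 3 gives $\mathfrak D_{\varepsilon/16}=O(\mathfrak D_\varepsilon)$, which proves the upper bound.

**Lower bound.** Let $m=\mathcal M_{\varepsilon,\delta}$. By nontriviality, there are realizable sets $\{o,a\}$ and $\{o,b\}$ with $a,b$ in conflict. Consider the two distributions that put mass $1-2\varepsilon$ on $o$ and the remainder on $a$ or on $b$. A predictor trained only on copies of $o$ has risk at least $2\varepsilon$ under one of them. Hence $\delta\ge\frac12(1-2\varepsilon)^m$, and $m=\Omega(\log(1/\delta)/\varepsilon)$.

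In particular $\varepsilon m=\Omega(1)$, so Lemma 1 gives $\mathfrak D_{16\varepsilon}=O(\varepsilon m)$. Since $16\varepsilon\le1/3$, Theorem 3 gives $\mathfrak D_\varepsilon=O(\mathfrak D_{16\varepsilon})$. ∎

## Appendix C. Proof of Lemma 10

We restrict the positive sets to the cliques of a sparse random graph. Bukh and Goaoc (2019) use random complexes in a related way, to make shatter functions small at one scale and large at another.

**Lemma 15.** *For integers $k\ge1$ and $M\ge3$, there is a graph on $n=M^{5k}$ vertices with the following properties. Every nonempty vertex set $W$ induces average degree at most $\max\{|W|/M,20k\}$. The numbers $N_j$ of $j$-cliques satisfy $N_k>2^kN_{k-1}$.*

**Proof.** Include each edge independently with probability $p=M^{-3}$. Fix a set of size $i$, and put $x=\frac i2\max\{i/M,20k\}$. By the Chernoff bound, it spans at least $x$ edges with probability at most
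$$\Big(\frac{ei^2p}{2x}\Big)^x\le(epM)^x\le M^{-x}\le n^{-2i}.$$
Only sets with $i>20k$ can violate the degree condition. So that condition fails with probability at most $\sum_{i>20k}n^{-i}\le n^{-20k}$.

For $1\le j\le k$,
$$\frac{\mathbb EN_j}{\mathbb EN_{j-1}}=\frac{n-j+1}j\,p^{j-1}\ge\frac{M^{2k+3}}{2k}\ge2^{k+1}.$$
Thus $\mathbb E[N_k-2^kN_{k-1}]\ge\mathbb EN_k/2\ge2$. Graphs that violate the degree condition contribute at most $n^{k-20k}<1$ to this expectation. Some graph therefore has both properties. ∎

**Proof of Lemma 10.** *The case $k\le t_0$.* Take the graph of Lemma 15 with $M=3^{\lceil t_0/k\rceil}$. It has at most $3^{10t_0}$ vertices. Use the ownership problem of arity $2$ in which $\mathcal K$ consists of the cliques of size at most $k$. Lemma 8 gives a flow of value at least $k$, and $\mathfrak d(10t_0)\ge k/2$. Always predicting $-1$ shows that $\varphi\le k$.

We claim that, for $m\ge1$,
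$$\varphi(m)\le\lceil\log_Mm\rceil+\varphi(20k).\tag{9}$$
For each $W\subseteq V$, fix an ordering in which every vertex has at most $\max\{|W|/M,20k\}$ later neighbors. Such an ordering is obtained by repeatedly removing a vertex of minimum degree.

Given a labeled set $W_0$ of at most $m$ sites, repeat the following while $|W_i|>20k$. Call the first positive site of $W_i$ a *pivot*, and let $W_{i+1}$ be its later neighbors in $W_i$. If there is no positive site, let $W_{i+1}$ be empty. After at most $\lceil\log_Mm\rceil$ iterations, we reach a *core* of at most $20k$ sites. When the positive sites form a clique, each of them is a pivot or lies in the core.

To predict at a new site $c$, run this procedure on $c$ and the training sites, treating $c$ as positive. If $c$ lies in the core, use the prediction of $\mathbb G$ on the training examples in the core. Otherwise predict $-1$.

When $c$ lies in this core, it was never a pivot, so the procedure runs identically with its true label. Every leave-one-out error is therefore either a pivot of the true labeled set or a leave-one-out error of $\mathbb G$ on its core. This proves (9).

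Now $j=\mathfrak d(t)$ satisfies $j\le k$. By (9) and (4),
$$j\le\varphi(3^tj)\le1+\frac k{t_0}(t+\log k)+O(\log3k)=O\Big(\frac{kt}{t_0}+\log3k\Big).$$
Also $j=O(t)$ by (4). These three bounds give the stated upper bound.

*The case $k>t_0$.* Take the product of $d=\lceil k/t_0\rceil$ copies of the block with parameters $(t_0,t_0)$. Under the product of the flow distributions, moving in one factor at a time gives a flow of value at least $dt_0$ on sets of size at most $3^{10t_0}d$. By Lemma 2, $\varphi(3^{10t_0}d)\ge dt_0/2$. Hence $\mathfrak d(11t_0)\ge k/2$.

For the upper bound, run $\mathbb G$ separately in each factor. By (4) and concavity of the logarithm,
$$\varphi(m)\le\min\big\{dt_0,\ O(d\log(1+m/d))\big\}.$$
So $j=\mathfrak d(t)$ satisfies $j\le dt_0\le2k$ and $j/d=O(t+\log(1+j/d))$. The latter gives $j=O(dt)=O(kt/t_0)$. ∎
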